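# The Worst Loss for Stochastic Dual Newton Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On least squares problems, Stochastic Dual Newton Ascent (SDNA) can need far fewer passes over the data as the minibatch size $\tau$ grows. We fix the data and ask which loss makes the method slowest, and how much of the speedup is then left. Among quadratic losses, the worst one discards some examples and interpolates the others. For Gaussian data with a power-law spectrum, we find the exact exponent of the resulting number of passes. For instance, with $n$ examples, eigenvalues $l^{-2}$ and $\tau\le n^{2/3}$, the speedup falls from $\tau$ to $\sqrt\tau$. On the same data, a speedup of $\tau^{1/3}$ survives for *every* convex loss and every regularization parameter. On binary data with the same covariance, least squares is equally fast, but the worst loss leaves no polynomial speedup.

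## 1. Introduction

SDNA (Qu et al., 2015) maximizes the dual of a regularized empirical risk minimization (ERM) problem exactly over a random block of variables. Its authors prove two rates. The rate $\sigma_1$, for smooth problems, involves the expected inverse of a random principal submatrix and can grow much faster than the block size. The rate $\sigma_1^{prox}$ allows a separable convex term, and hence a general loss, but it can be smaller by orders of magnitude. They suggest that their proof is responsible for the gap.

The smooth rate is now well studied (Gower & Richtárik, 2015). Superlinear gains from spectral decay are known for determinantal sampling (Mutný et al., 2020; Rodomanov & Kropotov, 2020), for random sketches (Dereziński & Rebrova, 2024), and for uniform sampling of randomly rotated or Gaussian data (Dereziński & Yang, 2024; Goldshlager et al., 2025). These results allow no nonsmooth term, and a rotation would destroy its separability. Hanzely et al. (2020) allow such a term in their global bound, but obtain a rate of the type $\sigma_1$ only locally and without it. We know of no published work that identifies the slowest loss or its rate.

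### 1.1 Contributions

For arbitrary data, **the worst quadratic term freezes some dual variables and leaves the others free** (Section 2).

Our main result is **the exact exponent of this worst rate on Gaussian data, for every power-law spectrum and every polynomial minibatch size** (Section 3). It is a piecewise linear function of $\log\tau/\log n$ with infinitely many pieces. It lies strictly between the exponents of $\sigma_1$ and $\sigma_1^{prox}$.

We also prove **a global superlinear speedup that holds for all convex losses at once**, including the hinge loss. For this larger class our upper and lower exponents do not coincide. They agree to leading order as $\log\tau/\log n\to1$.

Finally, **the covariance of the data does not determine the worst rate.** On binary data, $\sigma_1^{prox}$ is tight up to a factor $n^{o(1)}$ (Section 4).

The upper bounds rest on the fractional Helly theorem. The use of Helly-type structure in sampling algorithms goes back to Clarkson (1995), and our lower estimates of sampled norms follow the small-ball method of Mendelson (2015). The slow instances exploit a fact familiar from decomposition methods: under $j$ linear constraints, $j+1$ variables may have to move together (List & Simon, 2007).

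### 1.2 Notation

**Vectors.** The standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We split $u=u_{\le k}+u_{>k}$ into its first $k$ coordinates and the rest. For a scalar, $z_\pm=\max\{\pm z,0\}$.

**Matrices.** The examples $a_1,\dots,a_n\in\mathbb R^d$ are the columns of $\mathbf A$, and $\mathbf K=\mathbf A^\top\mathbf A$. For $S\subseteq[n]$, the principal submatrix $\mathbf M_S$, its inverse $\mathbf M_S^{-1}$ and the subvector $h_S$ are padded with zeros.

**Samplings.** The set $\hat S$ is uniform among the subsets of $[n]$ of size $\tau$, and $p=\tau/n$. A $q$-sample contains each index independently with probability $q$.

**Asymptotics.** We write $X\lesssim Y$ if $X\le(\log n)^CY$ for large $n$. Constants depend only on the fixed parameters $b,t,\delta$ below. "With high probability" (w.h.p.) means with probability tending to 1 over the data.

## 2. The Worst Separable Term

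Consider the ERM objective $\frac1n\sum_i\phi_i(\langle a_i,w\rangle)+\frac\lambda2\|w\|^2$. Its dual objective, multiplied by $-\lambda n^2$, is
$$F(x)=\tfrac12\|\mathbf Ax\|^2+\sum_{i=1}^n\psi_i(x_i),\qquad \psi_i(z)=\lambda n\,\phi_i^*(-z).$$
We assume $\mathbf K\succ0$ and allow any proper closed convex $\psi_i$. From $x\in\operatorname{dom}F$, an SDNA step on the block $S$ decreases $F$ by
$$\Phi(S)=F(x)-\min_hF(x+h_S).$$
The current optimality gap is $\Delta=\Phi([n])$.

### 2.1 Three rates

The *rate* of a class of separable terms is the largest $\sigma$ such that $\mathbb E\,\Phi(\hat S)\ge\sigma\Delta$ for all members of the class and all $x$.

For $\mathbf M\succ0$ and nonempty $T\subseteq[n]$, let $\sigma_1(\mathbf M_T)$ be the largest $\sigma$ with
$$\mathbb E\,\mathbf M_{\hat S\cap T}^{-1}\succeq\sigma\,\mathbf M_T^{-1}.\tag{1}$$
We compare three classes.

- **Linear terms** correspond to least squares with vanishing regularization. Their rate is $\sigma_{lin}=\sigma_1(\mathbf K)$.
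- **Convex quadratic terms** correspond to weighted ridge regression. Their rate is $\sigma_{quad}=\inf\sigma_1(\mathbf K+\mathbf D)$, taken over diagonal $\mathbf D\succeq0$.
- **All convex terms** have a rate $\sigma_{cvx}$. This is the best loss-independent constant that can replace $\sigma_1^{prox}$.

Put $N_{lin}=p/\sigma_{lin}$, and define $N_{quad}$ and $N_{cvx}$ likewise. Then $N_{lin}\le N_{quad}\le N_{cvx}$. For any loss, $N_{cvx}\log(1/\varepsilon)$ passes over the data reduce the expected gap by the factor $\varepsilon$.

For quadratic terms, the rate also limits entire runs (Gower & Richtárik, 2015). If the Hessian is $\mathbf M$, then
$$\mathbb E[x^k-x^*]=(\mathbf I-\mathbb E[\mathbf M_{\hat S}^{-1}]\mathbf M)^k(x^0-x^*).$$
Starting along the slowest eigenvector, Jensen's inequality shows that the expected gap is at least $(1-\sigma_1(\mathbf M))^{2k}$ times the initial one.

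### 2.2 Freezing is the worst quadratic term

**Theorem 1.** *For every $\mathbf K\succ0$, we have $\sigma_{quad}=\min_{T\neq\emptyset}\sigma_1(\mathbf K_T)$.*

*Proof.* Let $\mathbf D$ vanish on $T$ and tend to infinity elsewhere. Then $(\mathbf K+\mathbf D)_S^{-1}\to\mathbf K_{S\cap T}^{-1}$ for every $S$, so $\sigma_{quad}\le\sigma_1(\mathbf K_T)$.

Conversely, suppose that $\mathbf M$ satisfies (1) for all $T$ with a common $\sigma$. It suffices to show that $\mathbf M'=\mathbf M+z\,e_ie_i^\top$ does too, for $z\ge0$. Only sets $T\ni i$ need checking. For $i\in S\subseteq T$, the Sherman–Morrison formula gives
$$(\mathbf M'_S)^{-1}=(1-\vartheta_S)\mathbf M_{S\setminus i}^{-1}+\vartheta_S\mathbf M_S^{-1},\qquad \vartheta_S=\frac1{1+z(\mathbf M_S^{-1})_{ii}}.$$
The matrix $\mathbf M_S^{-1}$ increases with $S$. Hence $\vartheta_S\ge\vartheta_T$, and
$$(\mathbf M'_S)^{-1}\succeq(1-\vartheta_T)\mathbf M_{S\setminus i}^{-1}+\vartheta_T\mathbf M_S^{-1}.$$
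This also holds when $i\notin S$, and it is an equality for $S=T$. Put $S=\hat S\cap T$, take expectations, and apply (1) to $T\setminus i$ and to $T$. ∎

Standard losses do freeze variables. With the Huber loss, choose the responses so that the examples outside $T$ are strict outliers at the optimum and the others are strict inliers. Started near the optimum on the corresponding face of the dual box, SDNA stays on that face. Its rate there tends to $\sigma_1(\mathbf K_T)$ as $\lambda\to0$.

## 3. Empirical Risk Minimization with Random Data

**Assumption 1 (Data and minibatch).** Fix $b>0$ and $0<t<1$. Let $d\ge2n$, $\tau=\lfloor n^{1-t}\rfloor$ and $a_i=\boldsymbol\Sigma^{1/2}g_i$, where $\boldsymbol\Sigma=\operatorname{diag}(l^{-1-b})_{l\le d}$. The entries of the $g_i$ are independent. They are either all standard normal (*Gaussian data*) or all uniform on $\{\pm1\}$ (*binary data*).

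### 3.1 The number of passes

For $\kappa>0$ and $c\ge0$, let $\chi(\kappa,c)$ be the unique solution of
$$\frac\kappa2\sum_{j\ge0}\big(\chi-(c+j)t\big)_+=b-\chi.\tag{2}$$

**Theorem 2 (Worst quadratic loss).** *For Gaussian data, w.h.p.*
$$N_{quad}=n^{\chi(1+b,\,b)+o(1)}.$$

**Theorem 3 (Worst convex loss).** *Let $b'=\max\{b,\frac12\}$. For Gaussian data, w.h.p.*
$$n^{\chi(1,0)-o(1)}\le N_{cvx}\le n^{\chi(1,b')+o(1)}.$$
*In particular, if $b\ge\frac12$, then $N_{cvx}\le n^{b+o(1)}/\tau^{b/3}$.*

The last claim follows by keeping only the term $j=0$ in (2). The loss, the regularization parameter and the starting point may all depend on the data.

**Theorem 4 (Least squares and binary data).** *For both kinds of data, w.h.p. $N_{lin}=n^{b+o(1)}/\tau^b$. For binary data, w.h.p. both $N_{quad}$ and $N_{cvx}$ equal $n^{b+o(1)}$.*

The formula for $N_{lin}$ is the familiar law of Dereziński & Rebrova (2024), included here as a baseline. The proofs also show that $\lambda_{\min}(\mathbf K)=n^{-b+o(1)}$ and $\mathbf K_{ii}=n^{o(1)}$. Hence the serial method needs $n^{b+o(1)}$ passes, and for merely convex terms $\sigma_1^{prox}$ guarantees no better.

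Equation (2) gives $bt<\chi(1+b,b)<b$. It also gives $\chi(\kappa,c)\sim2\sqrt{bt/\kappa}$ as $t\to0$. So the exponents in Theorem 3, which differ by at most $b't$, agree to leading order. For small $t$, both exceed the exponent in Theorem 2.

The lower bound in Theorem 3 concerns a single step. For entire runs, the worst case over all convex losses lies between the value in Theorem 2 and the upper bound in Theorem 3. We have not determined its exact exponent.

### 3.2 Example

Let $b=1$ and $\tau\le n^{3/5}$. Up to factors $n^{o(1)}$, the numbers of passes are as follows.

| Data | $N_{lin}$ | $N_{quad}$ | $N_{cvx}$ |
|---|---|---|---|
| Gaussian | $n/\tau$ | $n/\tau^{1/2}$ | between $n/\tau^{1/2}$ and $n/\tau^{1/3}$ |
| Binary | $n/\tau$ | $n$ | $n$ |

For general $\tau$, the exponent in Theorem 2 is $\min\{1/i+(i-1)t/2\}$ over integers $i\ge1$. With $\tau=n^{0.99}$, least squares takes $n^{0.01}$ passes, while the worst weighted version takes about $n^{0.136}$.

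### 3.3 Complexity analysis

Write $|u|_k=\|\boldsymbol\Sigma^{1/2}u_{\le k}\|$. The following standard estimates are proved in the appendix.

**Lemma 1.** *For both kinds of data, w.h.p. the following hold for all vectors $y,u$, all $1\le m,k\le n$, all $i$, and all $U\subseteq[n]$ with $|U|\le k$:*
$$\|\mathbf Ay\|^2\gtrsim m^{-b}\|y\|^2\quad\text{if }\|y\|_1^2\le m\|y\|^2,\tag{3}$$
$$\sum_{i\in U}\langle a_i,u_{>k}\rangle^2\lesssim k^{-b}\|u\|^2,\qquad \|(g_i)_{\le k}\|^2\lesssim k,\tag{4}$$
$$\langle a_i,u\rangle^2\lesssim k|u|_k^2+k^{-b}\|u\|^2.\tag{5}$$

We now express the progress of a step as the value of a subsampled primal problem,
$$\Psi(S)=\min_w\Big\{\tfrac12\|w\|^2+\sum_{i\in S}\ell_i(w)\Big\},\tag{6}$$
with closed convex $\ell_i\ge0$. There are two cases.

**Frozen variables.** Given $T$ and $r\in\mathbb R^n$, let $\ell_i$ be the convex indicator of the constraint $\langle a_i,w\rangle=r_i$ for $i\in T$, and zero otherwise. Then $\Psi(S)=\frac12r^\top\mathbf K_{S\cap T}^{-1}r$. Thus $\sigma_1(\mathbf K_T)$ is the infimum over $r$ of $\mathbb E\,\Psi(\hat S)/\Delta$, where $\Delta=\Psi([n])>0$.

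**General terms.** Let $x$ be nonoptimal and $y=x^*-x$. Put
$$r_i=-(\mathbf Kx)_i-\frac{\psi_i(x_i^*)-\psi_i(x_i)}{y_i},$$
with $r_i=0$ if $y_i=0$. If each $h_i$ lies between $0$ and $y_i$, convexity gives
$$F(x)-F(x+h)\ge\langle r,h\rangle-\tfrac12\|\mathbf Ah\|^2,\tag{7}$$
with equality at $h=y$. Maximize over such $h$ supported on $S$ and apply the minimax theorem. This gives $\Phi(S)\ge\Psi(S)$ and $\Psi([n])=\Delta$ for
$$\ell_i(w)=\big(y_i(r_i-\langle a_i,w\rangle)\big)_+.$$

**Lemma 2.** *On the event of Lemma 1, if $\|y\|_1^2\le m\|y\|^2$, then $\mathbb E\,\Phi(\hat S)\gtrsim pm^{-b}\Delta$. In particular, $\sigma_1(\mathbf K_T)\gtrsim p|T|^{-b}$ and $N_{cvx}\lesssim n^b$.*

*Proof.* This is the argument of Qu et al. combined with (3). By (5), $\|a_i\|\lesssim1$, so
$$\mathbb E\|\mathbf Ay_{\hat S}\|^2\le p\|\mathbf Ay\|^2+p\sum_iy_i^2\|a_i\|^2\le pQ\|\mathbf Ay\|^2$$
with $1\le Q\lesssim m^b$. Take $h=y_{\hat S}/Q$ in (7) to get $\mathbb E\,\Phi(\hat S)\ge p\Delta/Q$. ∎

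It remains to treat large sets of examples. Such a set may lie close to several hyperplanes, and the next lemma limits how close.

Given $(\kappa,c)$ with $ct<b$, write $\chi=\chi(\kappa,c)$, so that $ct<\chi<b$. Let $J$ be the largest integer with $(c+J)t<\chi$, and put
$$m_0=n^{\chi/b},\qquad \epsilon_j=n^{-\kappa(\chi-(c+j)t)/(2b)}\quad(0\le j\le J).$$
By (2),
$$n\prod_{j=0}^J\epsilon_j=m_0,\qquad n^{(c+j)t}\epsilon_j^{-2b/\kappa}=n^\chi.\tag{8}$$

**Lemma 3.** *Let the data be Gaussian, $c\ge b$ and $\delta>0$. W.h.p. the following holds for every $T$ of size $m\ge n^\delta m_0$, with $k=\lfloor pm/\log^2n\rfloor$. There are $j\le J$ and a subspace $H\subseteq\mathbb R^d$ of codimension $j$ such that*
$$\#\{i\in T:\ |\langle a_i,u_{\le k}\rangle|\ge\epsilon_j|u|_k\}\ge\frac m{2J+2}\quad\text{for all }u\in H.\tag{9}$$

*Proof.* Suppose that the claim fails for $T$. We construct orthonormal vectors $\omega_0,\dots,\omega_J\in\mathbb R^k$. Given the first $j$ of them, (9) fails on the subspace where $\boldsymbol\Sigma^{1/2}u_{\le k}$ is orthogonal to them. Take a violating $u$ and set $\omega_j=\boldsymbol\Sigma^{1/2}u_{\le k}/|u|_k$. At least $m/2$ examples then satisfy $|\langle g_i,\omega_j\rangle|<\epsilon_j$ for all $j$.

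The orthonormal frames have an $n^{-2}$-net of size $n^{O(k)}$. We have $\epsilon_j\ge1/n$, and $\|(g_i)_{\le k}\|\le n$ by (4). So some frame in the net has the same property with $2\epsilon_j$ in place of $\epsilon_j$.

For a fixed frame, the number of such examples in $[n]$ is binomial with mean $O(m_0)$, by (8). It reaches $m/2$ with probability at most $(Cm_0/m)^{m/2}\le n^{-\delta m/4}$. Since $k=o(m)$, a union bound over the net and over $m$ completes the proof. ∎

The $j$ directions outside $H$ can be fixed in advance, at the price of a factor $p^{-j}$. We use the sharp fractional Helly theorem (Kalai, 1984; Eckhoff, 1985) in the following form.

> Let $C_0,\dots,C_j$ be i.i.d. random convex subsets of $\mathbb R^j$ with finitely many possible values. If their intersection is empty with probability at most $\eta^{j+1}$, then some point lies outside $C_0$ with probability at most $\eta$.

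This follows from the statement for finite families by repeating each set in proportion to its probability and passing to the limit.

Let $q=p/(4J+4)$. For an affine subspace $\mathcal F$, let $\Psi_{\mathcal F}(S)$ be the minimum in (6) restricted to $w\in\mathcal F$.

**Lemma 4.** *Let $H$ have codimension $j\le J$, and put $\gamma_0=\mathbb E\,\Psi(\hat S)+(\mathrm e/4)^\tau\Delta$. There are a translate $\mathcal F$ of $H$ and a number $0<\gamma\le Cp^{-j}\gamma_0$ such that a $q$-sample $S$ satisfies*
$$\mathbb E\min\{\Psi_{\mathcal F}(S),\Gamma\}\le\gamma,\qquad\text{where }\Gamma=20\gamma/q.$$

*Proof.* Put $\eta=q/40$, $\Gamma=(j+1)\eta^{-j-1}\gamma_0$ and $\gamma=2\eta\Gamma$. Draw $q$-samples $S_0,\dots,S_j$ and uniform numbers $z_0,\dots,z_j\in[0,\Gamma]$, all independent.

The union $U$ of the samples has more than $\tau$ elements with probability at most $(\mathrm e/4)^\tau$. It is uniform given its size, and $\Psi$ is monotone, so $\mathbb E\,\Psi(U)\le\gamma_0$.

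Round $z_l$ up to a multiple $z_l'$ of $\eta\Gamma$, and consider the convex sets
$$C_l=\{v\in H^\perp:\ \Psi_{v+H}(S_l)\le z_l'\}.$$
The projection onto $H^\perp$ of the minimizer for $U$ lies in all of them unless $\Psi(U)>\min_lz_l$. That event has probability at most $(j+1)\gamma_0/\Gamma=\eta^{j+1}$. Hence some $v$ lies outside $C_0$ with probability at most $\eta$. For $\mathcal F=v+H$,
$$\Gamma^{-1}\,\mathbb E\min\{\Psi_{\mathcal F}(S_0),\Gamma\}=\mathbf{Prob}(\Psi_{\mathcal F}(S_0)>z_0)\le2\eta.\qquad∎$$

### 3.4 Proof of the upper bound in Theorem 2

Take $(\kappa,c)=(1+b,b)$ and fix $\delta>0$. By Theorem 1, it suffices to treat frozen variables. Sets of size less than $n^\delta m_0$ satisfy $p/\sigma_1(\mathbf K_T)\lesssim n^{\chi+b\delta}$ by Lemma 2. For a larger set $T$, of size $m$, take $k,j,H$ and $\epsilon=\epsilon_j$ from Lemma 3.

*Step 1: a vector in $H$ that vanishes on the sample is small on every example.* Call $S$ *typical* if it meets each index set in (9) in at least $k$ points. Each of these sets is cut out by two halfspaces of $\mathbb R^k$, so there are $m^{O(k)}$ of them. For $q'\in[q/2,q]$, Chernoff's bound shows that a $q'$-sample is typical with probability $1-m^{O(k)}\mathrm e^{-\Omega(pm)}=1-o(1)$.

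Let $S$ be typical, and let $u\in H$ satisfy $\langle a_i,u\rangle=0$ on $S\cap T$. Summing over $k$ sampled indices from (9) and using (4) gives
$$k\epsilon^2|u|_k^2\lesssim k^{-b}\|u\|^2.$$
Note that $k\epsilon^{2/(1+b)}\gtrsim m/m_0\ge n^\delta$. Applying (5) at the level $\lceil k\epsilon^{2/(1+b)}\rceil\le k$, we get for every $i$
$$\langle a_i,u\rangle^2\lesssim k^{-b}\epsilon^{-2b/(1+b)}\|u\|^2.\tag{10}$$

*Step 2: a sample that is stable under adding one example.* Fix $r$, apply Lemma 4, and let $f=\min\{\Psi_{\mathcal F},\Gamma\}$. This set function is nonnegative and increasing. For a $q'$-sample,
$$\frac{\mathrm d}{\mathrm dq'}\mathbb Ef(S)=\sum_i\mathbb E[f(S\cup i)-f(S\setminus i)].$$
By the mean value theorem, this derivative is at most $2\gamma/q$ for some $q'\in[q/2,q]$. Markov's inequality then yields a typical $S$ with
$$f(S)\le4\gamma,\qquad\sum_i[f(S\cup i)-f(S)]\le8\gamma/q.$$
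In particular, $f(S\cup i)\le12\gamma/q<\Gamma$, so none of these values is truncated.

*Step 3: interpolating all of $T$.* Let $w,w_i\in\mathcal F$ be the minimizers for $S$ and $S\cup i$. By Pythagoras' theorem,
$$\tfrac12\|w_i-w\|^2=f(S\cup i)-f(S).$$
The vector $w_i-w$ satisfies the hypotheses of (10), and $\langle a_i,w_i\rangle=r_i$ for $i\in T$. Therefore
$$\sum_{i\in T}(r_i-\langle a_i,w\rangle)^2\lesssim k^{-b}\epsilon^{-2b/(1+b)}\gamma/q.$$
By (3), this residual has an interpolant whose squared norm is $\lesssim m^b$ times the left side. Adding it to $w$, for which $\|w\|^2\le8\gamma$, gives
$$\Delta\lesssim p^{-1-b-j}\epsilon^{-2b/(1+b)}\gamma_0.$$
The exponentially small multiple of $\Delta$ in $\gamma_0$ can be absorbed, so
$$p/\sigma_1(\mathbf K_T)\lesssim p^{-b-j}\epsilon^{-2b/(1+b)}.\tag{11}$$
By (8), the right side is $O(n^\chi)$. Since $\delta$ is arbitrary, the upper bound follows. ∎

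For general terms the constraints are one-sided, and Step 1 is unavailable. The appendix gives the replacement argument.

## 4. Slow Losses

We use two facts repeatedly.

First, a $k\times m$ Gaussian or binary matrix with $m\ge2k$ and $m\to\infty$ has least singular value $\Omega(\sqrt m)$ w.h.p. (Litvak et al., 2005). So its columns can cancel any vector of norm $O(\sqrt m)$ with coefficients of norm $O(1)$.

Second, suppose that $x$ depends only on the first $k$ features, with $\|x\|=O(1)$ and $(\mathbf Ax)_{\le k}=0$. Markov's inequality over the remaining features gives $\|\mathbf Ax\|^2\lesssim k^{-b}$ w.h.p. If also $x=x_T$ and $x_i=1$, then
$$(\mathbf K_T^{-1})_{ii}\ge\|\mathbf Ax\|^{-2}\gtrsim k^b.\tag{12}$$

### 4.1 Lower bounds in Theorems 2 and 3

Take $(\kappa,c)=(1+b,b)$ for Theorem 2 and $(\kappa,c)=(1,0)$ for Theorem 3. Put $k_j=n^{jt/b}$, $m=\lfloor m_0/\log n\rfloor$ and $k=\lfloor m/4\rfloor$. For large $n$, the feature blocks
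$$B_j=(k_j\log n,\ 2k_j\log n],\qquad 0\le j\le J,$$
are disjoint and lie in $[k]$.

*The outliers.* Call examples $1,\dots,J+2$ outliers. Among vectors supported on $B_j$ with
$$\langle a_i,w_j\rangle=i^j\qquad(1\le i\le J+2),$$
let $w_j$ minimize $\|\boldsymbol\Sigma^{1/2}w_j\|$. By the singular value bound, w.h.p. $\|\boldsymbol\Sigma^{1/2}w_j\|^2=O(1/k_j)$, and hence $\|w_j\|^2\lesssim k_j^b\lesssim p^{-j}$. The unit vectors $\omega_j$ along $\boldsymbol\Sigma^{1/2}w_j$ are orthogonal.

*The inliers.* By (8), w.h.p. at least $m$ other examples satisfy $|\langle g_i,\omega_j\rangle|\le\epsilon_j$ for all $j$. Call the first $m$ of them inliers. They satisfy
$$\langle a_i,w_j\rangle^2=O(\epsilon_j^2/k_j).\tag{13}$$
Let $T$ consist of the outliers and the inliers, and let $r=e_1$.

*Fitting all of $T$ is expensive.* On the outliers, put $x_i=(-1)^{i-1}\binom{J+1}{i-1}$. These coefficients annihilate polynomials of degree at most $J$. Hence
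$$z=\sum_{i\le J+2}x_i(g_i)_{\le k}$$
lies in $E=\mathbb R^k\cap\{\omega_0,\dots,\omega_J\}^\perp$. W.h.p. it has norm $O(\sqrt m)$.

Condition on the outliers and on all the numbers $\langle g_i,\omega_j\rangle$. The components of the inliers in $E$ remain independent standard Gaussian vectors. Restrict the inlier coefficients to the subspace on which their combination is orthogonal to every $\omega_j$. This subspace has dimension at least $m-J-1\ge2k$, so it contains coefficients of norm $O(1)$ that cancel $z$. The resulting vector $x$ satisfies (12) with $i=1$.

*Fitting a sample is cheap.* Suppose that $S$ contains example 1 and exactly $j$ other outliers. This has probability $O(p^{j+1})$. If $j\le J$, Lagrange interpolation gives a combination $w$ of $w_0,\dots,w_j$, with bounded coefficients, that fits $r$ on the sampled outliers. It satisfies $\|w\|^2\lesssim p^{-j}$.

**Theorem 2.** Except with probability $\mathrm e^{-\Omega(pm)}$, we have $|S\cap T|\le3pm$. By (13), the squared residual of $w$ at each inlier is $\lesssim p^{-j}(pm)^{-1-b}$. Correcting these residuals by (3) gives $\Psi(S)\lesssim p^{-j}$.

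If $j=J+1$, then (3) alone gives $\Psi(S)\lesssim(pm)^b\lesssim p^{-j}$, by the maximality of $J$. If $1\notin S$, then $\Psi(S)=0$. Thus
$$\mathbb E\,\Psi(\hat S)\lesssim p+\mathrm e^{-\Omega(pm)}\Delta.$$
Since $pm=n^{\Omega(1)}$ and $\Delta\gtrsim n^\chi$ by (12), we get $\sigma_1(\mathbf K_T)\lesssim pn^{-\chi}$. Theorem 1 completes the proof. ∎

**Theorem 3.** Here (13) gives $|\langle a_i,w\rangle|\le\zeta:=C/\sqrt{m_0}$ on the inliers. Take $\psi_i(z)=-r_iz$ on the outliers and $\psi_i(z)=\zeta|z|$ on the inliers. Freeze all other variables at zero, and start from the origin.

By duality, $\Phi(S)$ is the least value of $\frac12\|w\|^2$ among vectors that fit $r$ on the sampled outliers and satisfy $|\langle a_i,w\rangle|\le\zeta$ on the sampled inliers. Hence
$$\mathbb E\,\Phi(\hat S)\lesssim p+p^{J+2}\Delta.$$
Since $\zeta\|x\|_1=o(1)$, minimizing along the vector $x$ built above gives $\Delta\gtrsim\|\mathbf Ax\|^{-2}\gtrsim n^\chi$. As $(J+1)t\ge\chi$, we conclude that $\sigma_{cvx}\lesssim pn^{-\chi}$. ∎

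### 4.2 Gaussian vs binary data: proof of Theorem 4

*Least squares.* For either kind of data and any unit vector $\omega$, the Paley–Zygmund inequality gives $\mathbf{Prob}(|\langle g_i,\omega\rangle|\ge\frac12)\ge\frac3{16}$. Halfspaces in dimension $k=o(n)$ obey the uniform law of large numbers. So w.h.p. (9) holds for $T=[n]$ and $H=\mathbb R^d$, with $j=0$, $\epsilon_0=\frac12$ and $J=3$. The derivation of (11) gives $N_{lin}\lesssim p^{-b}$.

Conversely, cancel the first $\lfloor n/4\rfloor$ features of example 1 using the other examples. Then (12) gives $(\mathbf K^{-1})_{11}\gtrsim n^b$, while (3) gives $\mathbb E(\mathbf K_{\hat S}^{-1})_{11}\lesssim p\tau^b$. Hence $N_{lin}\gtrsim p^{-b}$.

*The worst loss on binary data.* The upper bound is Lemma 2. For the lower bound, fix an integer $h\ge3$ with $(h-1)t\ge b$. W.h.p. we can choose:

- outliers $i_1,\dots,i_h$, where the first $h$ signs of $i_l$ are $\mathbf 1-2e_l$;
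- $m=\lfloor2^{-h-1}n\rfloor$ inliers, whose first $h$ signs are $\mathbf 1$.

Let $T$ consist of these examples, and let $r=e_{i_1}$. If $S$ contains $i_1$ and misses some $i_l$, then $w=\boldsymbol\Sigma^{-1/2}(e_l-e_1)/2$ fits $r$ on $S\cap T$. Therefore $\mathbb E\,\Psi(\hat S)\le O(p)+p^h\Delta$.

Put $x_i=1$ on the outliers. Their first $h$ signs sum to $(h-2)\mathbf 1$, so it suffices for the inliers to cancel features $h,\dots,\lfloor m/4\rfloor$. The corresponding matrix has one row of ones and independent signs elsewhere. Multiplying its columns by independent signs preserves its singular values and makes it a binary matrix. So the cancellation is possible with $\|x\|=O(1)$, and (12) gives $\Delta\gtrsim n^b$. Thus
$$\sigma_1(\mathbf K_T)\lesssim pn^{-b}+p^h\lesssim pn^{-b}.\qquad∎$$

## APPENDIX: Proof of Lemma 1

Let $\mathbf G_N$ consist of the first $N$ rows of $(g_1,\dots,g_n)$. For a set of unit vectors with Gaussian width $W$, the matrix deviation inequality (Liaw et al., 2017) states that
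$$\sup_y\big|\|\mathbf G_Ny\|-\sqrt N\big|\le C(W+z)$$
with probability at least $1-\mathrm e^{-z^2}$. Unit vectors with $\|y\|_1^2\le m$ have $W=O(\sqrt{m\log n})$. Take $z^2=2\log n$ and $N=\lceil C'm\log n\rceil$. Then $\|\mathbf G_Ny\|^2\ge N/4$, so $\|\mathbf Ay\|^2\ge N^{-b}/4$. If $N>2n$, use instead that the least singular value of $\mathbf G_{2n}$ is $\Omega(\sqrt n)$. A union bound over integer $m$ proves (3).

The columns of $\mathbf G_N$ indexed by $U$ have operator norm at most $C(\sqrt N+\sqrt{|U|}+z)$ with probability at least $1-2\mathrm e^{-z^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $z^2=N+2|U|\log n$ and a union bound. The squared norm is then $O(N+|U|\log n)$ for all $N$ and $U$.

For $|U|=1$, this is the second part of (4). The first part follows by summing over the feature blocks $(2^lk,2^{l+1}k]$:
$$\sum_{l\ge0}(2^lk)^{-1-b}(2^{l+1}k+k\log n)=O(k^{-b}\log n).$$
Finally, (5) follows from (4) and the Cauchy–Schwarz inequality. ∎

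## APPENDIX: Proof of the upper bound in Theorem 3

If $b't\ge b$, then $\chi(1,b')=b$ and Lemma 2 applies. Otherwise take $(\kappa,c)=(1,b')$, fix $\delta>0$, and work on the events of Lemmas 1 and 3.

Take $y,r,\ell_i$ as in (7). Changing the signs of a triple $(a_i,y_i,r_i)$ affects neither these events nor $\Psi$. Scaling $y$ and $r$ together multiplies all values of $\Psi$ by one constant. So we may assume $y\ge0$ and $\|y\|=1$. Recall that
$$\Delta=\langle r,y\rangle-\tfrac12\|\mathbf Ay\|^2>0.$$
Put $\mu=\|y\|_1^2$. By Lemma 2, we may assume $\mu\ge n^{2\delta}m_0$. Define
$$L(w)=\sum_i\ell_i(w),\qquad \mathcal N(u)=\sum_iy_i|\langle a_i,u\rangle|.$$

*Step 1: comparing norms on $H$.* Let $y_{(m)}$ be the $m$th largest entry of $y$, and choose $m$ to maximize $my_{(m)}$. Then $\sqrt\mu\lesssim my_{(m)}\le\sqrt\mu$. Since $my_{(m)}^2\le1$, we also have $\mu\lesssim m$.

Apply Lemma 3 to the indices of the $m$ largest entries, obtaining $k,j,H$ and $\epsilon=\epsilon_j$. By (4), all but $k=o(m)$ indices satisfy $\langle a_i,u_{>k}\rangle^2\lesssim k^{-1-b}\|u\|^2$. Summing over those among them that are counted in (9) gives
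$$\epsilon\sqrt\mu\,|u|_k\lesssim\mathcal N(u)+\sqrt{\mu k^{-1-b}}\,\|u\|\qquad(u\in H).$$

Put $k'=\lfloor n^{-\delta}p\mu\epsilon^2\rfloor$ and $V=(k')^{-b}/q$. For large $n$ we have $1\le k'\le k$. By (5), there is a Euclidean norm $\|\cdot\|_*$ with
$$\max_i\langle a_i,u\rangle^2\le\|u\|_*^2\lesssim k'|u|_{k'}^2+(k')^{-b}\|u\|^2.$$
Since $\mu/k\lesssim1/q$, the last two displays imply
$$q^{-1/2}\|u\|_*\lesssim n^{-\delta/2}\mathcal N(u)+\sqrt V\|u\|\qquad(u\in H).\tag{14}$$

*Step 2: a reference point and a good event.* Take $\mathcal F,\gamma,\Gamma$ from Lemma 4. Let $w^0$ minimize $L$ over
$$\mathcal C=\{w\in\mathcal F:\|w\|^2\le4\gamma\}.$$
This set is nonempty because $\Psi_{\mathcal F}(S)\le\gamma$ for some $S$. Put $\varrho_i=y_i|r_i-\langle a_i,w^0\rangle|$ and $R=\sum_i\varrho_i$. Then
$$R=2L(w^0)-\langle r,y\rangle+\langle w^0,\mathbf Ay\rangle\le2L(w^0)+2\sqrt\gamma\,\|\mathbf Ay\|.\tag{15}$$
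Let $B$ be the set of indices with $y_i^2>q$ or $\varrho_i>qR$. It has at most $2/q$ elements, so $\sum_{i\in B}y_i\le\sqrt{2/q}$.

Let $S$ be a $q$-sample with indicators $\xi_i$, and put
$$Z=\sup_{\|u\|_*\le1}\ \sum_{i\notin B}(1-\xi_i/q)\,y_i\langle a_i,u\rangle_-.$$
Each $a_i$ has dual norm at most 1, so symmetrization and contraction give $\mathbb EZ\le2q^{-1/2}$.

For independent centered summands bounded by $M$ and of total variance at most $v$, Bousquet's (2002) inequality gives $Z\le2\mathbb EZ+\sqrt{2vz}+2Mz$ with probability at least $1-\mathrm e^{-z}$. Here $M=q^{-1/2}$ and $v=1/q$. Hence the event
$$\mathcal G=\{\Psi_{\mathcal F}(S)\le\Gamma,\ Z\le Cq^{-1/2}\log n\}$$
fails with probability at most $q/20+n^{-2}\le q/10$.

*Step 3: the sampled solutions stay near $w^0$.* On $\mathcal G$, let $w_S\in\mathcal F$ attain $\Psi_{\mathcal F}(S)$. Off $\mathcal G$, put $w_S=w^0$. The vector $u=w_S-w^0$ lies in $H$ and satisfies
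$$\mathcal N(u)=2\sum_iy_i\langle a_i,u\rangle_-+\langle u,\mathbf Ay\rangle,\qquad y_i\langle a_i,u\rangle_-\le\ell_i(w_S)+\varrho_i.$$
Bound the terms in $B$ directly and the others through $Z$. On $\mathcal G$, this gives
$$\mathcal N(u)\lesssim X+q^{-1/2}\|u\|_*+\|\mathbf Ay\|\|u\|,\qquad X=\frac1q\Big(\Psi_{\mathcal F}(S)+\sum_{i\in S\setminus B}\varrho_i\Big).$$
Substitute this into (14). The factor $n^{-\delta/2}$ lets us absorb the term $q^{-1/2}\|u\|_*$.

We have $\mathbb E\|u\|^2=O(\gamma)$. Since $\varrho_i\le qR$ outside $B$, we also have $\mathbb E[X^2\mathbf 1_{\mathcal G}]\le2\gamma\Gamma/q^2+4R^2$. Therefore
$$q^{-1/2}\big(\mathbb E\|w_S-w^0\|_*^2\big)^{1/2}\lesssim n^{-\delta/2}R+\gamma q^{-3/2}+(\sqrt V+\|\mathbf Ay\|)\sqrt\gamma.\tag{16}$$

*Step 4: averaging.* Let $\bar w=\mathbb Ew_S$ and $\bar w_i=\mathbb E[w_S\mid i\in S]$. The variables $\xi_i-q$ are orthogonal, so Bessel's inequality gives
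$$\sum_i\|\bar w_i-\bar w\|_*^2\le q^{-1}\mathbb E\|w_S-w^0\|_*^2.$$
Jensen's inequality, split according to $\mathcal G$, gives
$$\sum_i\ell_i(\bar w_i)\le q^{-1}\,\mathbb E\sum_{i\in S}\ell_i(w_S)\le\gamma/q+L(w^0)/10.$$
Also $\ell_i(\bar w)\le\ell_i(\bar w_i)+y_i\|\bar w_i-\bar w\|_*$. Summing and applying the Cauchy–Schwarz inequality,
$$L(\bar w)\le\gamma/q+L(w^0)/10+q^{-1/2}\big(\mathbb E\|w_S-w^0\|_*^2\big)^{1/2}.$$

We have $\|\bar w\|^2\le2\gamma+4\gamma q/10\le4\gamma$. So $\bar w\in\mathcal C$, and $L(w^0)\le L(\bar w)$. Insert (16) and (15), and absorb the small multiples of $L(w^0)$. This yields
$$\langle r,y\rangle\le L(w^0)+2\sqrt\gamma\,\|\mathbf Ay\|\lesssim\gamma q^{-3/2}+(\sqrt V+\|\mathbf Ay\|)\sqrt\gamma.$$

By (3) and $\mu^bV\ge1$, we have $\sqrt V+\|\mathbf Ay\|\lesssim\sqrt{\mu^bV}\,\|\mathbf Ay\|$. Subtract $\frac12\|\mathbf Ay\|^2$ and maximize over this norm to get
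$$\Delta\lesssim(q^{-3/2}+\mu^bV)\gamma\lesssim n^{b\delta}p^{-1-b'-j}\epsilon^{-2b}\gamma_0\lesssim p^{-1}n^{\chi+b\delta}\gamma_0,$$
where the last step is (8). Absorbing the exponentially small part of $\gamma_0$ gives $\mathbb E\,\Psi(\hat S)\gtrsim pn^{-\chi-b\delta}\Delta$. Since $\Phi\ge\Psi$ and $\delta$ is arbitrary, the bound follows. ∎
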